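# The graphs whose bipartite induced subgraph polytope is given by the odd cycle inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The bipartite induced subgraph polytope $P(G)$ of a graph $G$ is the convex hull of the incidence vectors of the node sets that induce bipartite subgraphs. We determine all graphs for which $P(G)$ is described by the trivial and the odd cycle inequalities. This happens if and only if the clutter of node sets of the odd holes of $G$ has no minor in two explicit families: the deltas, and a family of clutters with a circulant core that we call webs. The result is a node counterpart of Guenin's characterization of weakly bipartite graphs. We also give a graph on 13 nodes showing that it is not enough to exclude the deltas, the webs with an odd cycle as core, and their blockers. We do not claim that every web is needed in the list.

*Keywords:* Bipartite induced subgraph; Polytope; Odd cycle transversal; Ideal clutter; Excluded minor; Lehman matrix

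## 1. Introduction

Let $G=(V,E)$ be a graph with node weights. The *bipartite induced subgraph problem* (BISP) asks for a heaviest set $W\subseteq V$ whose induced subgraph $G[W]$ is bipartite. The problem is NP-hard, contains the stable set problem, and models via minimization in circuit design [9]. Let $P(G)$ be the convex hull of the incidence vectors of all such sets $W$. Every point of $P(G)$ satisfies the *trivial* and the *odd cycle inequalities*

$$0\le x(v)\le 1\quad\text{for all } v\in V, \tag{1}$$

$$x(V(C))\le |V(C)|-1\quad\text{for all odd cycles } C. \tag{2}$$

These can be separated in polynomial time. So the BISP is polynomially solvable whenever they describe $P(G)$.

Barahona and Mahjoub [3,4] gave several classes of facets of $P(G)$ and a composition theorem for two-node cutsets. Baïou and Barahona [2] solved the weighted BISP in planar graphs of maximum degree three. Fouilhoux and Mahjoub [9] obtained facets from wheels and path-cycles. On their via minimization instances, most of the generated cuts were odd cycle inequalities, and branching was almost never needed. This raises the question of when (1) and (2) suffice.

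The edge version of this question was posed by Grötschel and Pulleyblank [10], who called the corresponding graphs *weakly bipartite*. Guenin [11] proved that they are the graphs with no odd $K_5$ minor, and Schrijver [14] shortened the proof. For node deletion, Ding and Zang [8] settled the analogous problem for the family of all cycles. Guenin and Thomas [12] characterized the digraphs in which every subdigraph satisfies the min-max relation for node-disjoint directed cycles. To our knowledge, no characterization for odd cycles in general graphs was known.

We give such a characterization in Theorem 2.2: the system (1), (2) describes $P(G)$ if and only if the clutter of odd holes of $G$ has no delta minor and no web minor.

The proof starts from Lehman's theorem on minimally nonideal clutters [13]. No classification of these clutters is known (see [6,16]). The proofs in [11,14] also use the fact that an odd cycle meets a minimal edge transversal an odd number of times, and this fails for nodes. We replace it by an integrality property of the contracted nodes (Lemma 3.2). The idea of comparing three of Lehman's transversals at one element is taken from [11,14].

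In Section 2 we define deltas and webs and state the theorem. In Section 3 we study the extreme points of the relaxation for a minimal counterexample. Section 4 completes the proof, and Section 5 gives examples. We end this section with definitions; the facts quoted can be found in [5].

Graphs are finite and simple. A *hole* is a chordless cycle, and triangles count as holes. We identify a set with its incidence vector, and a cycle with its node set. We write $y(W)=\sum_{v\in W}y(v)$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_j$ is the $j$th unit vector.

A *clutter* $\mathcal H$ on a ground set $U$ is a family of subsets of $U$, its *members*, none of which contains another. A *transversal* is a set meeting every member. The minimal transversals form the *blocker* of $\mathcal H$. The clutter is *ideal* if all extreme points of

$$Q(\mathcal H)=\{y\in\mathbb R_+^U : y(C)\ge 1\text{ for all } C\in\mathcal H\}$$

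are integral. Equivalently, every point of $Q(\mathcal H)$ dominates a convex combination of transversals.

To *delete* an element, we discard it together with the members containing it. To *contract* it, we remove it from the ground set and from all members, and keep the minimal resulting sets. A *minor* results from a sequence of these operations. Minors of ideal clutters are ideal, and the minors of the blocker are the blockers of the minors. A nonideal clutter whose proper minors are all ideal is *minimally nonideal* (mni).

Let $\mathcal H(G)$ be the clutter on $V$ formed by the odd holes of $G$, and let $Q(G)=Q(\mathcal H(G))$. By the substitution $y=\mathbf 1-x$, the system (1), (2) describes $P(G)$ if and only if $\mathcal H(G)$ is ideal. A minor of $\mathcal H(G)$ is specified by its ground set $U$ and the set $Z$ of contracted nodes. Its members are the minimal sets $C\cap U$, where $C$ is an odd cycle of $G[U\cup Z]$.

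## 2. Deltas and webs

A *delta* is a clutter on a ground set $\{v_0\}\cup T$, with $v_0\notin T$ and $|T|\ge2$, whose members are $T$ and the pairs $\{v_0,t\}$, $t\in T$.

Let $r,s\ge 2$ and $n=rs-1$. An *$(r,s)$-web* is a clutter whose ground set can be identified with $\mathbb Z_n$ so that, for every $i\in\mathbb Z_n$,

(i) $\{i,i+1,\dots,i+r-1\}$ is a member, and

(ii) $\{i,i+r,\dots,i+(s-1)r\}$ is a transversal.

The members in (i) form the *core* of the web. For $r=2$ the core is the edge set of an odd cycle; for $n\ge5$ these webs are extended odd holes in the terminology of [1]. A delta is its own blocker. Multiplying the labels by $s$ shows that the blocker of an $(r,s)$-web is an $(s,r)$-web.

For a delta, put $\tau=2$, $y^*(v_0)=1-1/|T|$ and $y^*(t)=1/|T|$ for $t\in T$. For an $(r,s)$-web, put $\tau=s$ and $y^*=\frac1r\mathbf 1$.

**Lemma 2.1.** *Let $\mathcal H$ be a delta or a web on $U$. Then $y^*\in Q(\mathcal H)$ and $y^*(U)<\tau$. Every set that meets all members $C$ with $y^*(C)=1$ has at least $\tau$ elements. In particular, $\mathcal H$ is not ideal.*

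**Proof.** This is immediate for a delta. In a web, each member meets the $n$ sets in (ii), and each element lies in $s$ of them. So each member has at least $\lceil n/s\rceil=r$ elements, and $y^*\in Q(\mathcal H)$. In the same way, a set meeting the $n$ members in (i) has at least $\lceil n/r\rceil=s$ elements. Finally, $y^*(U)=s-1/r$. ∎

Thus a delta or web minor $(U,Z)$ of $\mathcal H(G)$ gives an inequality

$$x(U)+\tau\,x(Z)\le |U|+\tau|Z|-\tau, \tag{3}$$

which is valid for $P(G)$ and is not implied by (1), (2). Our main result says that there is no other reason for (1), (2) to be incomplete.

**Theorem 2.2.** *For every graph $G$, the polytope $P(G)$ is described by (1) and (2) if and only if no minor of $\mathcal H(G)$ is a delta or a web.*

**Remark 2.3.** Other mni clutters do occur as minors of $\mathcal H(G)$. For instance, replace each edge of $K_5$ by a path of length three, keep one internal node of each path, and contract all other nodes. This gives Guenin's obstruction. By Theorem 2.2, any such minor is accompanied by a delta or a web.

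Necessity follows from Lemma 2.1. For sufficiency we use the following theorem, in which $J$ is the all-ones matrix and $I$ is the identity.

**Theorem 2.4** (Lehman [13]; see [5,15]). *Let $\mathcal H$ be an mni clutter on $n$ elements that is not a delta. Let $r$ and $s$ be the minimum sizes of a member and of a transversal. Then $r,s\ge2$ and $d=rs-n\ge1$. There are exactly $n$ members $C_1,\dots,C_n$ of size $r$ and exactly $n$ transversals $B_1,\dots,B_n$ of size $s$. Each element lies in $r$ of the $C_j$ and in $s$ of the $B_j$. For a suitable numbering, the matrices $A$ and $B$ with rows $C_j$ and $B_j$ satisfy*

$$AB^{T}=B^{T}A=J+dI. \tag{4}$$

## 3. Minimal graphs without a delta minor

### 3.1. Extreme points

The counting in the next proof comes from the proof of Lehman's theorem [13,15], and goes back to de Bruijn and Erdős [7]. We give the details because contractions are not assumed to be ideal here.

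**Lemma 3.1.** *Let $\mathcal H$ be a clutter on $U$ with no delta minor, such that deleting any element gives an ideal clutter. If $y$ is an extreme point of $Q(\mathcal H)$ with all coordinates positive, then all its coordinates are equal.*

**Proof.** Let $m=|U|$. The case $m\le2$ is trivial, so let $m\ge3$. Choose $m$ linearly independent members $C$ with $y(C)=1$, and call them *rows*. Let $\deg v$ be the number of rows containing $v$. No row equals $U$. No element $v$ lies in all rows, since then $y$ would be the unit vector of $v$.

Fix a row $C$ and an element $v\notin C$. Let $L$ be the affine space of all $z\in\mathbb R^{U\setminus\{v\}}$ with $z(C')=1$ for every row $C'$ avoiding $v$. Then

$$\dim L=(m-1)-(m-\deg v)=\deg v-1.$$

The restriction of $y$ to $U\setminus\{v\}$ lies in $L$. It dominates a convex combination of transversals of the clutter obtained by deleting $v$. These transversals lie in $L$, and the combination equals $y$ on $C$. So for each $u\in C$ one of them, say $T_u$, satisfies $T_u\cap C=\{u\}$. The $T_u$ are affinely independent, and hence $|C|\le\deg v$.

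Summing over all pairs $(C,v)$ with $v\notin C$, we have

$$m=\sum\frac1{m-|C|}\le\sum\frac1{m-\deg v}=m.$$

So $|C|=\deg v$ for every such pair. In particular the $T_u$ form an affine basis of $L$, and a point of $L$ is determined by its restriction to $C$. It follows that

$$\text{for any two elements } u\ne v,\text{ some row contains } u\text{ and avoids } v, \tag{5}$$

for otherwise $u\notin C$ and the coordinate $u$ would be free in $L$.

Consider the bipartite graph joining each row to the elements it avoids. If this graph is connected, then all rows have the same size, and $y$ is constant.

Suppose it is not connected. Then there are partitions of $U$ and of the rows into nonempty sets $U_1,U_2$ and $R_1,R_2$ such that the rows of $R_1$ contain $U_2$ and the rows of $R_2$ contain $U_1$. We may assume that $|U_2|\ge2$.

Let $v\in U_1$ and $u\in U_2$. The rows avoiding $v$ all contain $u$, and by (5) they cover $U\setminus\{v\}$. Since $T_u$ meets each of them exactly once, $T_u=\{u\}$. So $\{u,v\}$ is a transversal of $\mathcal H$. As $u$ and $v$ were arbitrary, every member of $\mathcal H$ contains $U_1$ or $U_2$.

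The set $U_1$ is not a member. Otherwise it would be the only row in $R_2$, and two elements of $U_2$ would violate (5). Thus $U_2$ is a transversal. Let $T\subseteq U_2$ be a minimal transversal. Then $|T|\ge2$, since no element lies in all rows.

Fix $v\in U_1$. Every member contains $T$, or contains $v$ and an element of $T$. A row avoiding $v$ contains $T$. For each $t\in T$, some member meets $T$ only in $t$, and this member contains $v$. So contracting all elements outside $T\cup\{v\}$ gives a delta, a contradiction. ∎

### 3.2. The contracted nodes

From here to the end of Section 4 we assume that

- $\mathcal H(G)$ is not ideal and has no delta minor, and
- $\mathcal H(G-v)$ is ideal for every $v\in V$.

We shall prove that every mni minor of $\mathcal H(G)$ is a web. Theorem 2.2 follows by applying this to a minimal nonideal induced subgraph.

Given an extreme point of $Q(G)$, we can contract the nodes where it vanishes and apply Lemma 3.1. Therefore

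$$\text{every extreme point of } Q(G)\text{ is a multiple of a 0–1 vector.} \tag{6}$$

Let $(U,Z)$ be an mni minor of $\mathcal H(G)$. By the minimality of $G$ we have $V=U\cup Z$. We use the notation of Theorem 2.4 for this minor. Each $B_j$ is a subset of $U$ that meets all odd cycles of $G$. By (4), the matrices $A$ and $B$ are nonsingular, and

$$A^{-1}\mathbf 1=\tfrac1r\mathbf 1,\qquad A^{-1}\mathbf 1_j=\tfrac1d\left(B_j-\tfrac1r\mathbf 1\right). \tag{7}$$

Write $Z=\{a_1,\dots,a_p\}$. Give $a_l$ the weight $2^{-l}$, and give the nodes of $U$ the weight $0$. For each $j$, let $D_j$ be an odd cycle of minimum weight among those with $D_j\cap U=C_j$. For $a\in Z$, let $S_a=\{j: a\in D_j\}$. Consider the additive group

$$\Lambda=A\,\mathbb Z^U+\mathbb R\,\mathbf 1\subseteq\mathbb R^n .$$

**Lemma 3.2.** *$S_a\in\Lambda$ for every $a\in Z$.*

**Proof.** We show that $S_{a_k}\in\Lambda$ by induction on $k$. We may assume that $S_{a_k}\neq\emptyset$.

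Let $c(a_l)=2^{-l}$ for $l\le k$, and let $c$ vanish on all other nodes. Two different $c$-weights differ by at least $2^{-k}>\sum_{l>k}2^{-l}$. So $D_j$ also has minimum $c$-weight among the odd cycles $D$ with $D\cap U=C_j$.

For $\varepsilon>0$, define $y=\varepsilon c$ on $Z$, and define $y$ on $U$ by the equations $y(D_j)=1$, $j=1,\dots,n$. As $\varepsilon\to0$, the restriction $y|_U$ tends to $\frac1r\mathbf 1$. Let $D$ be an odd cycle. If $|D\cap U|>r$, then $y(D)>1$ for small $\varepsilon$. Otherwise $D\cap U=C_j$ for some $j$, and $y(D)\ge y(D_j)=1$. So for small $\varepsilon$ the point $y$ lies in the face

$$\Phi=\{z\in Q(G): z(D_j)=1\text{ for all } j,\ \ z(a_l)=0\text{ for all } l>k\}.$$

The coordinate $a_k$ is bounded on $\Phi$ and positive at $y$. Hence it is positive at some extreme point of $\Phi$. By (6), this point is $\lambda X$ for some $\lambda>0$ and some set $X\subseteq U\cup\{a_1,\dots,a_k\}$ containing $a_k$. The equations of $\Phi$ give

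$$A\,(X\cap U)+\sum_{a\in X\cap Z}S_a=\lambda^{-1}\mathbf 1 .$$

All terms other than $S_{a_k}$ belong to $\Lambda$. So $S_{a_k}$ does too. ∎

## 4. Construction of a web

For $v\in U$, put $I(v)=\{j:v\in C_j\}$ and $K(v)=\{j:v\in B_j\}$. By (4),

$$|C_j\cap B_i|=\begin{cases}1& i\ne j,\\ d+1& i=j,\end{cases}\qquad |I(w)\cap K(v)|=\begin{cases}1& v\ne w,\\ d+1& v=w.\end{cases} \tag{8}$$

So for each $w\in U$, the $r$ sets $B_i\setminus\{w\}$, $i\in I(w)$, partition $U\setminus\{w\}$. The *$w$-colour* of a node $v\in U\setminus\{w\}$ is the unique index in $I(w)\cap K(v)$. If $w\notin C_j$, then $C_j$ has exactly one node of each $w$-colour.

In Lemmas 4.1–4.5 we assume that $r\ge3$.

### 4.1. A cyclic order on the colours

The graph $G-B_i$ is bipartite. Choose $f_i:V\to\{-1,0,1\}$ that vanishes exactly on $B_i$ and takes opposite values on adjacent nodes of $G-B_i$.

Suppose that an odd cycle $D$ meets $B_i$ in a single node $v$. Then $D-v$ is a path of odd length, so the two neighbours of $v$ on $D$ have opposite values. Hence, for a subpath $P$ of $D$ of length $\ell$ with ends $u,u'\ne v$,

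$$f_i(u)f_i(u')=\begin{cases}(-1)^{\ell}& \text{if } v\notin P,\\ (-1)^{\ell-1}&\text{if } v\in P.\end{cases} \tag{9}$$

**Lemma 4.1.** *Let $g$ be a product of $m$ of the functions $f_i$, where $m\in\{1,3\}$. Let $D$ be an odd cycle on which each factor has exactly one zero, and suppose that these zeros are distinct. Then $g(D)=0$.*

**Proof.** The number of nodes of $D$ with $g\ne0$ is even. Take two of them that are consecutive in the cyclic order, with $t$ zeros of $g$ between them. By (9), the product of their values is $(-1)^{m(t+1)-t}=-1$. So the nonzero values of $g$ alternate around $D$. ∎

**Lemma 4.2.** *Let $w\in U$, and let $i,k,l\in I(w)$ be distinct. Then $f_kf_l$ is constant on $B_i\setminus\{w\}$.*

**Proof.** Set

$$\varphi=\tfrac14\,(f_i+f_k+f_l+f_if_kf_l).$$

Wherever the three functions are nonzero, and in particular on $Z$, we have $\varphi\in\{-1,0,1\}$. On $B_i\setminus\{w\}$ we have $\varphi=\pm\frac12$ if $f_kf_l=1$, and $\varphi=0$ if $f_kf_l=-1$.

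By Lemma 4.1, $\varphi(D_j)=0$ for all $j\notin I(w)$. Therefore

$$A\,\varphi|_U=\sum_{j\in I(w)}\varphi(D_j)\,\mathbf 1_j-\sum_{a\in Z}\varphi(a)\,S_a .$$

The last sum belongs to $\Lambda$ by Lemma 3.2. By (7), $\varphi|_U$ is then the sum of an integer vector, a constant vector, and a linear combination of the $B_j$ with $j\in I(w)$. So $\varphi$ is constant modulo $1$ on $B_i\setminus\{w\}$, which proves the lemma. ∎

A *link* is a path of $G$ that joins two distinct nodes of $U$ and has all its internal nodes in $Z$. Each $D_j$ is made of $r$ links. For a link $P$ of length $\ell$ from $v$ to $u$, put $\sigma_i(P)=(-1)^{\ell}f_i(u)$.

**Lemma 4.3.** *For each $w\in U$ there is a cyclic order on $I(w)$ such that the $w$-colours have the following properties.*

*(a) The ends of a link avoiding $w$ have equal or consecutive colours.*

*(b) For $a\in Z$, the ends other than $w$ of all links through $a$ have at most two colours in total.*

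*(c) Let $P$ and $P'$ be links avoiding $w$, from $v$ to $u$ and from $v$ to $u'$. Suppose that $v$ has colour $i$ and that $u,u'\notin B_i$. Then $u$ and $u'$ have the same colour if and only if $\sigma_i(P)=\sigma_i(P')$.*

**Proof.** Choose $j$ with $w\notin C_j$. Let $v_1,\dots,v_r$ be the nodes of $C_j$ in their order on $D_j$. Rename the indices so that $I(w)=\{1,\dots,r\}$ and $v_i\in B_i$. This defines the cyclic order.

Put $F(v)=(f_1(v),\dots,f_r(v))$, and define $p_i\in\{-1,0,1\}^r$ by $p_i(k)=\operatorname{sign}(i-k)$. Let $t_i$ be the length of the subpath of $D_j$ from $v_1$ through $v_2,\dots$ to $v_i$. By (9), for fixed $k$, the number $(-1)^{t_i}f_k(v_i)$ takes one value for $i<k$ and the opposite value for $i>k$. The statement is unaffected if some $f_k$ are replaced by $-f_k$. So we may assume that $(-1)^{t_i}F(v_i)=p_i$ for all $i$. Lemma 4.2 now shows that

$$F(v)=\pm p_i\quad\text{for every node } v\text{ of colour } i .$$

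Call two vectors *conformal* if they have opposite nonzero entries in no coordinate. Arrange

$$p_1,\dots,p_r,\,-p_1,\dots,-p_r$$

in this order on a cycle of length $2r$. Two of these vectors are conformal exactly when they are equal or adjacent on the cycle. Indeed, for $i<k$, the vectors $p_i$ and $p_k$ are opposite in the coordinates strictly between $i$ and $k$, while $p_i$ and $-p_k$ are opposite in those below $i$ or above $k$.

No $f_k$ vanishes at a node of $Z$. So for a link of length $\ell$ from $v$ to $u$, the vectors $F(v)$ and $(-1)^\ell F(u)$ are conformal. This gives (a).

In (b), each end $u$ has a sign for which $\pm F(u)$ is conformal with $F(a)$. Since $F(a)$ has no zero entry, these vectors are pairwise conformal. The cycle of length $2r$ has no triangle, so they take at most two values.

In (c), the links $P$ and $P'$ each give a neighbour of $F(v)=\pm p_i$ on the cycle, with $i$th coordinates $\sigma_i(P)$ and $\sigma_i(P')$. The two neighbours of $\pm p_i$ have opposite $i$th coordinates. They correspond to the colours $i-1$ and $i+1$, which differ because $r\ge3$. ∎

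### 4.2. The parameter $d$

**Lemma 4.4.** *$d=1$.*

**Proof.** By (8), $d+1\le r$. We distinguish two cases.

*Case 1: $d+1<r$.* Fix $w\in U$. Let $M=I(w)\cap K(w)$ and $N=I(w)\setminus M$. Then $|M|=d+1$ and $N\ne\emptyset$. By (8), for every $j\in I(w)$ the set of $w$-colours on $C_j\setminus\{w\}$ is $N\cup\{j\}$.

The nodes of $C_j\setminus\{w\}$ are joined in a chain by links avoiding $w$. So $N\cup\{j\}$ is an interval of the cyclic order, by Lemma 4.3(a). Taking $j\in N$ shows that $N$ is an interval. Taking $j\in M$ shows that every index of $M$ is adjacent to this interval. Hence $|M|\le2$, and $d=1$.

*Case 2: $d+1=r$.* We show that this is impossible. Here $d\ge2$ and $C_j\subseteq B_j$ for all $j$. So any two of the $C_j$ share at most one node.

Suppose first that a node $a\in Z$ lies on two cycles $D_j$ and $D_k$. Let $u,v$ be the ends of the link of $D_j$ through $a$, and let $u',v'$ be the ends of the link of $D_k$ through $a$.

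For $i\ne j,k$, choose $w\in C_i\setminus(C_j\cup C_k)$. The $w$-colours of $u$ and $v$ differ, and so do those of $u'$ and $v'$. By Lemma 4.3(b), the two pairs have the same two colours. Thus $|B_i\cap\{u,v\}|=|B_i\cap\{u',v'\}|$.

Next choose $w\in C_j\setminus C_k$. The $w$-colours of $u'$ and $v'$ differ, and at least one of $u,v$ has $w$-colour $j$. By Lemma 4.3(b), $|B_j\cap\{u',v'\}|=1$, whereas $|B_j\cap\{u,v\}|=2$. The symmetric statement holds for $B_k$.

So the integer vector $z=\{u,v\}-\{u',v'\}$ satisfies $Bz=\mathbf 1_j-\mathbf 1_k$. By (4), $B(C_j-C_k)=d(\mathbf 1_j-\mathbf 1_k)$. Hence $C_j-C_k=dz$, which is impossible for $d\ge2$.

Suppose next that some $a\in Z$ lies on exactly one cycle $D_j$. Then $\mathbf 1_j\in\Lambda$ by Lemma 3.2. By (7), the vector $B_j/d$ is constant modulo $1$. This is false, since $\emptyset\ne B_j\ne U$.

Therefore $D_j=C_j$ for all $j$. By Lemma 4.1, $Af_1|_U$ is a multiple of $\mathbf 1_1$. By (7), $f_1|_U$ is a multiple of $B_1-\frac1r\mathbf 1$. But $f_1$ vanishes on $B_1$ and nowhere else, a contradiction. ∎

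### 4.3. The circulant structure

Let $\Gamma$ be the graph on $U$ in which $u$ and $v$ are adjacent if some link joins them and $K(u)\cap K(v)=\emptyset$.

**Lemma 4.5.** *Every node of $\Gamma$ has degree at most two.*

**Proof.** Let $u\ne u'$ be neighbours of $v$ in $\Gamma$, with links $P$ and $P'$ starting at $v$. Put

$$L=\{i\in K(v):\sigma_i(P)=\sigma_i(P')\},\qquad M=K(u)\cap K(u').$$

It suffices to prove that $L=\emptyset$. Indeed, for a fixed $i\in K(v)$, the values $\sigma_i\in\{-1,1\}$ of three links cannot be pairwise different.

By Lemma 4.3(c),

$$|I(w)\cap L|=|I(w)\cap M|\quad\text{for all } w\in U\setminus\{v,u,u'\}. \tag{10}$$

So the vector $z=\sum_{i\in L}C_i-\sum_{i\in M}C_i$ vanishes outside $\{v,u,u'\}$. For $k\in K(v)$ we have $B_k\cap\{v,u,u'\}=\{v\}$, and hence $z(B_k)=z(v)$. On the other hand $k\notin M$, so by (8) the number $z(B_k)$ equals $|L|-|M|+1$ if $k\in L$, and $|L|-|M|$ otherwise. Thus $L=\emptyset$ or $L=K(v)$.

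Suppose that $L=K(v)$. Then both sides of (10) equal $1$. The sets $K(u)$ and $K(u')$ have the same size, and they differ because $B$ is nonsingular. Choose $k\in K(u)\setminus K(u')$. A node $w\in C_k\setminus\{v,u,u'\}$ would have $I(w)\cap K(u)=\{k\}$, and so $I(w)\cap M=\emptyset$, contrary to (10). Hence $C_k\subseteq\{v,u,u'\}$. Then $C_k\cap B_k\subseteq\{u\}$, which contradicts (8). ∎

**Proof of Theorem 2.2.** It remains to show that the minor $(U,Z)$ is a web.

If $r\ge3$, then $d=1$ by Lemma 4.4. By (8), the only pair of nodes of $C_j$ lying in a common $B_i$ is $C_j\cap B_j$. So at least $r-1$ of the $r$ links of $D_j$ give edges of $\Gamma$. If $r=2$, then $d=1$ by (8), and we let $\Gamma$ be the graph with edges $C_1,\dots,C_n$. In both cases $n=rs-1$, the graph $\Gamma$ has maximum degree at most two, and every $\Gamma[C_j]$ is connected.

Let $W$ be the node set of a component of $\Gamma$. The sets $C_j$ contained in $W$ cover each node of $W$ exactly $r$ times, so there are $|W|$ of them. Summing $|C_j\cap B_i|$ over these sets gives

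$$r\,|B_i\cap W|=\begin{cases}|W|+1&\text{if } C_i\subseteq W,\\ |W|&\text{otherwise.}\end{cases}$$

If $W\ne U$, both cases occur, which is impossible since $r\ge2$. So $\Gamma$ is a path or a cycle.

A path on $n$ nodes has only $n-r+1$ connected sets of $r$ nodes. Hence $\Gamma$ is a cycle, and $C_1,\dots,C_n$ are all its arcs of $r$ nodes. Labelling the cycle by $\mathbb Z_n$ gives condition (i) of a web.

The set $\{i,i+r,\dots,i+(s-1)r\}$ has $s-1$ cyclic gaps of length $r$ and one of length $r-1$. So it meets one arc $C_j$ twice and every other arc once. The same holds for $B_j$. Since $A$ is nonsingular, the two sets are equal. This gives condition (ii). ∎

## 5. Applications and examples

By an *obstruction* of $G$ we mean a delta or web minor of $\mathcal H(G)$. In a delta or a web, every member has at least two elements, every element lies in at least two members, and no two elements lie in exactly the same members.

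### 5.1. Three infinite families

The following graphs show that infinitely many deltas, $(2,s)$-webs and $(r,2)$-webs are needed in Theorem 2.2.

(a) Let $k\ge3$ be odd. Take a hole $v_1,\dots,v_{3k}$ and a hub adjacent to all $v_i$ with $3\nmid i$. The odd holes are the rim and $k$ triangles. An obstruction deletes no node, and it keeps the hub and exactly one rim node of each triangle. So it is the delta with $|T|=k$.

(b) Take a cycle of length $2s-1\ge5$, and for each edge add a new node adjacent to its two ends. Each new node lies in only one odd hole, so an obstruction deletes or contracts it. What remains is a single member or a set of edges of the cycle. The only obstruction is the set of all these edges, which is a $(2,s)$-web.

(c) Take a cycle $v_1,\dots,v_{2r-1}$ with $r\ge3$, and for each $i$ add a node $v_i'$ adjacent to $v_{i-1}$ and $v_{i+1}$. Every odd cycle winds around the original cycle. It follows that the minimal transversals are the pairs $\{v_i,v_{i+1}\}$ and $\{v_i,v_i'\}$. The only delta or web minor of this blocker is the edge set of the original cycle. So the only obstruction is an $(r,2)$-web.

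### 5.2. A graph that needs a web with $r,s\ge3$

One might expect these three kinds of obstruction to suffice. They do not.

Let $G^*$ have the 13 nodes $0,1,\dots,7,0',3',\alpha,\beta,\gamma$ and the following edges:

- the set $F=\{46,\,47,\,56,\,57,\,\gamma6,\,5\alpha\}$;
- the edges from $3$ to $4,5,\gamma,3'$ and from $0$ to $6,7,\alpha,0'$;
- all edges between $\{0',3'\}$ and $\{1,2,\beta\}$;
- the edges from $1$ to $4,6,7$ and from $2$ to $4,5,7$.

The permutation $\pi=(0\,3)(0'\,3')(1\,2)(4\,7)(5\,6)(\alpha\,\gamma)$ is an automorphism of $G^*$. We regard $0,\dots,7$ as the elements of $\mathbb Z_8$, and $0',3'$ as second copies of $0,3$.

**Theorem 5.1.** *The graph $G^*$ has an obstruction, and each of its obstructions is a $(3,3)$-web.*

**Proof.** The graph $G^*-\{1,2,\beta\}$ is bipartite, with classes $\{4,5,\gamma,0,3'\}$ and $\{6,7,\alpha,3,0'\}$. Sorting the odd holes by their intersection with $\{1,2,\beta\}$ gives the following list:

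- $\{\beta,0,0',3,3'\}$ together with an edge of $F$;
- $\{1,4,6\}$ and $\{1,4,7\}$; $\{1,3,3'\}$ together with one of the edges $56,57,\gamma6$; $\{1,0,0',\alpha,5,3\}$ together with $3'$ or $4$;
- the images under $\pi$ of the holes in the previous item;
- $\{1,2,5,6\}$ together with $0'$ or $3'$.

**Claim 1.** *The blocker $\mathcal B$ of $\mathcal H(G^*)$ consists of*

- *the triples $\{i,i+1,i+2\}$, $i\in\mathbb Z_8$, with either copy of $0$ and of $3$;*
- *the sets $\{1,2,\beta\}$, $\{4,5,\gamma\}$ and $\{6,7,\alpha\}$;*
- *the quadruples $\{0,1,4,5\}$, $\{2,3,6,7\}$ and $\{3',4,7,0'\}$.*

*Proof.* By inspection, each of these sets meets every odd hole. It remains to show that a set $X$ meeting all of them contains an odd hole.

Such a set contains an edge of $F$. It also contains $1$, or $2$, or all of $\beta,0,0',3,3'$. In the last case we are done, so by symmetry let $1\in X$.

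Suppose that $4\in X$. We may assume that $6,7\notin X$. Then $X$ contains $5,\alpha,0,0'$ and one of $2,3$, and we are done.

Suppose that $4\notin X$ and $3,3'\in X$. Then either $X$ contains one of the edges $56,57,\gamma6$, or it contains $5,\alpha$ and avoids $6,7$. In the second case $0,0'\in X$. Again we are done.

In the remaining case, $2,5\in X$. By the images under $\pi$ of the last two paragraphs, we may assume that $7\notin X$ and $\{0,0'\}\not\subseteq X$. Then $X$ contains $6$ and one of $0',3'$. This proves the claim.

Deleting $\alpha,\beta,\gamma,0',3'$ from $\mathcal B$ leaves a $(3,3)$-web. So $G^*$ has an obstruction.

For $S\subseteq\{\{1,2\},\{4,5\},\{6,7\}\}$, let $\mathcal A_S$ be the clutter on $\mathbb Z_8$ of the minimal sets among the eight triples and the pairs of $S$.

**Claim 2.** *If a minor of $\mathcal A_S$ is not ideal, then $S=\emptyset$ and the minor is $\mathcal A_\emptyset$ itself.*

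*Proof.* It suffices to consider an mni minor, say on $m$ elements. It involves no deletion, since interval matrices are totally unimodular. Its members are arcs of a circle, and there are at least $m$ of them. No member contains another, so each element starts exactly one member, and all members have the same size $k\in\{2,3\}$.

If $k=3$, then nothing is contracted and $S=\emptyset$. If $k=2$, then $m$ is odd. No triple contains two contracted elements, so at most two elements are contracted, and $m=7$. But one contraction creates three members of size two, and $S$ gives at most three more. This is a contradiction, and the claim follows.

Now let $\mathcal N$ be a delta or web minor of $\mathcal B$. Each of $\alpha,\beta,\gamma$ lies in only one member of $\mathcal B$, so it is deleted or contracted. Let $S$ be the set of pairs created by these contractions.

Extend the point $y^*$ of $\mathcal N$ to a point $y$ on the ten other nodes, with value $0$ on contracted nodes and $1$ on deleted nodes. Define $z\in Q(\mathcal A_S)$ by taking the smaller value of $y$ on the two copies of $0$, doing the same for $3$, and setting $z=y$ elsewhere. The three quadruples correspond to the sets $q_i=\{i,i+1,i+4,i+5\}$ with $i\in\{0,2,3\}$.

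**Claim 3.** *$z(q_i)>1$ for $i=0,2,3$.*

*Proof.* Suppose that $\delta=1-z(q_i)\ge0$. Give the five sets

$$\{i,i+3,i+6\},\quad\{i+1,i+3,i+6\},\quad\{i+2,i+4,i+7\},$$

$$\{i+2,i+5,i+7\},\quad\{i+2,i+3,i+6,i+7\}$$

the weights $z(i),z(i+1),z(i+4),z(i+5),\delta$. Each of them meets all triples. By the triple inequalities, $z$ dominates this convex combination.

A pair of $S$ that is disjoint from $q_i$, or contained in $q_i$, meets all sets of positive weight. For a pair $\{p,p'\}\in S$ with $p\in q_i$ and $p'\notin q_i$, add $p'$ to all sets that avoid $p$. The total weight on $p'$ becomes $1-z(p)\le z(p')$.

Now take both copies of $0$ and of $3$ wherever they occur. The only quadruple that can be missed is the one corresponding to $q_i$, and only by the fifth set. Its $y$-value is at least $1$, so its nodes have unused value at least $\delta$ in total. We can therefore split the weight of the fifth set and add one of these nodes to each part. Thus $y^*$ dominates a convex combination of transversals of $\mathcal N$. This contradicts Lemma 2.1 and proves the claim.

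By Claim 3, the members of $\mathcal N$ that are tight for $y^*$ all come from triples or from pairs of $S$. By Lemma 2.1, $z$ then dominates no convex combination of transversals of $\mathcal A_S$. So contracting the elements with $z=0$ and deleting those with $z=1$ gives a nonideal minor of $\mathcal A_S$. Claim 2 yields $S=\emptyset$ and $0<z(i)<1$ for all $i$.

Hence none of the ten nodes is contracted, and the ground set of $\mathcal N$ contains a copy of each element of $\mathbb Z_8$. All members and all transversals of $\mathcal N$ therefore have at least three elements. So $\mathcal N$ is an $(r,s)$-web with $r,s\ge3$ and $rs-1\le10$. This forces $r=s=3$. Taking blockers completes the proof. ∎

## 6. Concluding remarks

We have characterized, by excluded minors, all graphs whose bipartite induced subgraph polytope is given by the trivial and the odd cycle inequalities. For every other graph, some inequality (3) cuts off a point of this relaxation.

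Three questions are left open. First, we have not determined which webs with $r,s\ge3$ are indispensable; Theorem 5.1 shows that the $(3,3)$-webs cannot be dropped. Second, the proof gives no polynomial time recognition algorithm. Third, we do not know whether the covering system defining $Q(G)$ is totally dual integral whenever $\mathcal H(G)$ is ideal. If it is, Theorem 2.2 also characterizes the graphs with a weighted min-max relation for packing and covering odd cycles.
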